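# Sharp Rank Lower Bounds for the Pseudospectra of Transfer Operators Outside the Unit Disc

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank surrogates make the pseudospectra of Markov transfer operators cheap to compute, and Kostić, Cvetković and Cvetković asked how small the rank can be. We answer this question for constant-factor accuracy of the $L^2$ resolvent norm on and outside the unit circle, the region that determines the distance to instability and the Kreiss constant. We first characterize, up to an absolute factor, the resolvent norms that transfer operators can have there. The decisive constraint is that a unimodular $\varepsilon$-pseudoeigenvalue $\zeta$ makes each $\zeta^k$ a $4k^2\varepsilon$-pseudoeigenvalue. We deduce that, for a fixed accuracy factor, every surrogate of such an operator has rank at least of order
$$\min_{q\in\mathbb N}\Big(q+\sqrt{|\zeta^q-1|/\varepsilon}\Big),$$
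which is of order $\varepsilon^{-1/3}$ for most $\zeta$. The surrogate need not be nonnegative or close to the operator in norm. For every $\zeta$ and $0<\varepsilon\le1$, a noisy rotation attains this order. We also prove that the truncated SVD of a compact contraction, with truncation error $\sigma<1$, is accurate in the same region within the factor $(1+\sigma)/(1-\sigma)$. Finite Markov chains show that this factor is optimal.

## 1. Introduction

The transfer operator of a stationary Markov process is a linear contraction that is often nonnormal, so the robustness of its stability has to be read from its pseudospectra [2]. Kostić, Cvetković and Cvetković [1] showed that the pseudospectrum of a rank $r$ matrix can be computed from eigenvalue problems of order $2r$, and they applied this to transfer operators learned from data. Since the rank governs the cost, they asked for the minimal rank that captures pseudospectral features to a given tolerance [1, Section 1].

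**The additive barrier.** For a general matrix, [1, Theorem 2] localizes the pseudospectrum by that of the $\ell$-truncated SVD, with an additive error $\sigma_{\ell+1}$ in the level. This certifies stability only when $\sigma_{\ell+1}$ is comparable to or below the distance to instability, which is tiny for slowly mixing processes. One may hope to do better through a finer analysis of the SVD, or through a different surrogate.

**Markov structure.** The unimodular spectrum of a Markov operator is closed under taking powers, by the work of Frobenius, Rota [3] and Lotz [4]. For weakly noisy limit cycles, asymptotic expansions give eigenvalues at the harmonics of the basic frequency, with damping quadratic in the harmonic number [5, 6]. The theorem of Karpelevič determines how many states a chain needs in order to have a given eigenvalue, see [7]. Near periodicity has been related to rotated Laplacians [8], and the singular value gap of the generator to the convergence of time averages [9]. The possible shapes of pseudospectra of general matrices are studied in [10].

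**The remaining gap.** These results do not bound the rank of a pseudospectral surrogate. An estimator need not preserve positivity, which excludes arguments of Karpelevič type. It need not approximate the operator in norm, which excludes the Eckart–Young theorem. Counting eigenvalues also fails, since a pseudoeigenvalue may be far from the spectrum.

**Contributions of this work.** All our results concern discrete time and the region $|z|\ge1$.

(i) *Characterization of pseudospectra:* We determine, within a factor 10, the resolvent norms of transfer operators on the unit circle (Theorem 1).

(ii) *Optimal relative localization:* For compact contractions we replace the additive error of [1, Theorem 2] by a relative one, with the best possible constant (Theorem 2 and Example 1).

(iii) *Minimal rank:* For every contraction, a packing number determines the minimal rank of a surrogate, up to passing from $r$ to $2r+1$ and a polynomial change of the accuracy factor (Theorem 3).

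(iv) *The cost of one oscillation:* Our main result is a rank lower bound for every transfer operator with a given unimodular pseudoeigenvalue. For a fixed accuracy factor of at least 3, its order is optimal at every frequency (Theorem 4).

**Paper organization.** Section 2 sets up the problem. Section 3 describes the pseudospectra of transfer operators. Section 4 treats low-rank approximation of contractions, and Section 5 combines the two for oscillatory dynamics. Section 6 lists what remains open.

## 2. Setting, background and preliminaries

For a bounded operator $A$ on a complex Hilbert space, let
$$\mu_A(z):=\|(zI-A)^{-1}\|^{-1},\qquad \Lambda_\varepsilon(A):=\{z\in\mathbb C:\mu_A(z)\le\varepsilon\},$$
with $\mu_A=0$ on the spectrum. The function $\mu_A$ is 1-Lipschitz, and for normal $A$ it is the distance to the spectrum [2]. Writing $\mathbb T$ for the unit circle, the distance to instability and the Kreiss constant are
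$$\delta(A):=\min_{\zeta\in\mathbb T}\mu_A(\zeta),\qquad \kappa(A):=\sup_{|z|>1}\frac{|z|-1}{\mu_A(z)}.$$

Let $A$ be a contraction, that is, $\|A\|\le1$. Boundary points of the spectrum are approximate eigenvalues, so $\mu_A(z)=\inf_{\|f\|=1}\|(zI-A)f\|$ for $|z|\ge1$. For $\zeta\in\mathbb T$ we have $\operatorname{Re}\langle(\zeta I-A)f,\zeta f\rangle\ge0$. Expanding the square therefore gives
$$\sqrt{\mu_A(\zeta)^2+(\rho-1)^2}\le\mu_A(\rho\zeta)\le\mu_A(\zeta)+\rho-1,\qquad\rho\ge1.\tag{1}$$
Thus the values on $\mathbb T$ determine those outside it within a factor $\sqrt2$.

**Surrogates.** Given $K\ge1$, an operator $B$, acting on any Hilbert space, is a *$K$-surrogate* of the contraction $A$ if
$$K^{-1}\mu_A(z)\le\mu_B(z)\le K\mu_A(z)\qquad\text{for all }|z|\ge1.$$
Equivalently, $\Lambda_{\varepsilon/K}(B)\subseteq\Lambda_\varepsilon(A)\subseteq\Lambda_{K\varepsilon}(B)$ holds in this region for all $\varepsilon$. Our lower bounds use only the consequence
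$$\kappa(B)\le K\qquad\text{and}\qquad\mu_B\le K\mu_A\ \text{ on }\mathbb T.\tag{2}$$
The first condition relaxes the test $\kappa=1$ that [1, Example 3] proposes for validating estimators. It cannot be dropped, because a rank one nilpotent matrix of large norm makes $\mu_B$ arbitrarily small on $\mathbb T$.

**Transfer operators.** Let $(X_t)_{t\ge0}$ be a stationary Markov chain with invariant law $\pi$. Its *transfer operator* is the contraction
$$[Ef](x):=\mathbb E[f(X_1)\mid X_0=x],\qquad f\in L^2_\pi.$$
Splitting off the constants gives $E=1\oplus E_0$, and the deflated operator used in [1] is $T=0\oplus E_0$. We call the chain geometrically ergodic if $T$ has spectral radius below one. This is assumed only where stated.

For $\zeta=e^{i\theta}$ and $\varepsilon\ge0$, let $R_{\zeta,\varepsilon}$ be the transfer operator of the *noisy rotation*
$$X_{t+1}=X_t+\theta+\sqrt{2\varepsilon}\,\xi_t\pmod{2\pi},$$
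where the $\xi_t$ are independent standard Gaussians and $X_0$ is uniform. It is diagonal in the Fourier basis, with eigenvalues
$$\lambda_j=\zeta^je^{-j^2\varepsilon},\qquad j\in\mathbb Z.\tag{3}$$
In particular $\zeta\in\Lambda_\varepsilon(R_{\zeta,\varepsilon})$, and the chain is geometrically ergodic when $\varepsilon>0$.

## 3. Pseudospectrum of transfer operators

In this section we show that the pattern (3) appears in the pseudospectra of every transfer operator and that, up to a constant, the Markov property imposes nothing else on $\mathbb T$. The proof combines the classical device of raising the phase of an eigenfunction to a power [3, 4] with time averaging, in the spirit of [9].

**Theorem 1.** *(a) For every transfer operator $E$, the function $\varphi=\mu_E|_{\mathbb T}$ takes values in $[0,2]$, is 1-Lipschitz, and satisfies*
$$\varphi(\zeta^k)\le4k^2\varphi(\zeta)\qquad\text{for all }\zeta\in\mathbb T,\ k\in\mathbb Z.\tag{4}$$

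*(b) Conversely, for every function $\varphi$ with these three properties, there is a transfer operator $E$ with $\varphi/10\le\mu_E\le\varphi$ on $\mathbb T$. If also $\varphi(\zeta)\ge\min\{|\zeta-1|,\gamma\}$ on $\mathbb T$ for some $\gamma\in(0,1]$, then there is a geometrically ergodic one, $E'$, with $\varphi/20\le\mu_{E'}\le2\varphi$ on $\mathbb T$.*

*Proof:* (a) Only (4) needs proof. The case $k=0$ holds because $E$ fixes the constants, so let $k\ne0$.

Take $\varepsilon>\mu_E(\zeta)$ and a unit vector $f$ with $\|Ef-\zeta f\|\le\varepsilon$. By telescoping, $\|E^tf-\zeta^tf\|\le t\varepsilon$. For every unit vector $g$ and every $\omega\in\mathbb T$, stationarity gives
$$\mathbb E|g(X_t)-\omega g(X_0)|^2=2-2\operatorname{Re}\langle\bar\omega E^tg,g\rangle.\tag{5}$$
Hence $\mathbb E|f(X_t)-\zeta^tf(X_0)|^2\le2t\varepsilon$.

Define $\Phi(se^{i\alpha}):=se^{ik\alpha}$ for $s\ge0$. This map is $|k|$-Lipschitz, since
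$$|\Phi(se^{i\alpha})-\Phi(s'e^{i\beta})|^2=(s-s')^2+ss'|e^{ik\alpha}-e^{ik\beta}|^2\le k^2|se^{i\alpha}-s'e^{i\beta}|^2.$$
It also satisfies $\Phi(\zeta^ty)=\zeta^{kt}\Phi(y)$. So $g:=\Phi\circ f$ is a unit vector with
$$\mathbb E|g(X_t)-\zeta^{kt}g(X_0)|^2\le2k^2t\varepsilon.$$
Put $A:=\bar\zeta^kE$. By (5), $\operatorname{Re}\langle A^tg,g\rangle\ge1-k^2t\varepsilon$ for all $t\ge0$.

Now let $m:=\lceil1/(k^2\varepsilon)\rceil$ and $v:=\sum_{t=0}^{m-1}A^tg$. Then
$$\|v\|\ge\operatorname{Re}\langle v,g\rangle\ge m-k^2\varepsilon\,\frac{m(m-1)}2\ge\frac m2,\qquad\|(I-A)v\|=\|g-A^mg\|\le2.$$
Therefore $\mu_E(\zeta^k)\le4/m\le4k^2\varepsilon$. Letting $\varepsilon\downarrow\mu_E(\zeta)$ proves (4).

(b) Let $(\zeta_n)_{n\ge1}$ be dense in $\mathbb T$ and put $\varepsilon_n:=\varphi(\zeta_n)$. On a disjoint union of circles with weights $2^{-n}$, consider the transfer operator $E:=\bigoplus_nR_{\zeta_n,\varepsilon_n}$. Since $\mu_E(\zeta_n)\le\varepsilon_n$, continuity gives $\mu_E\le\varphi$.

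For the lower bound, let $z\in\mathbb T$ and let $\lambda=\zeta_n^ke^{-k^2\varepsilon_n}$ be an eigenvalue. Then
$$|z-\lambda|\ge1-|\lambda|=|\zeta_n^k-\lambda|\ge\tfrac12\min\{1,k^2\varepsilon_n\}.$$
Consequently
$$\varphi(z)\le|z-\zeta_n^k|+\varphi(\zeta_n^k)\le2|z-\lambda|+4\min\{1,k^2\varepsilon_n\}\le10|z-\lambda|.$$
As $E$ is diagonal, taking the infimum over $\lambda$ gives $\varphi\le10\mu_E$.

Finally, resample the state from $\pi$ with probability $\gamma$ at each step. The new operator $E'=1\oplus(1-\gamma)E_0$ is geometrically ergodic. Because 1 is a multiple eigenvalue of $E$, the eigenvalues of $E'$ are 1 and all the numbers $(1-\gamma)\lambda$. Each of the latter is within $\gamma$ of $\lambda$ and at least $\gamma$ away from $\mathbb T$. Hence, for $z\in\mathbb T$,
$$\tfrac12\mu_E(z)\le\mu_{E'}(z)\le\min\{|z-1|,\ \mu_E(z)+\gamma\}\le2\varphi(z).\qquad\Box$$

The extra condition in (b) holds for every geometrically ergodic chain, with $\gamma=\delta(T)$. The order $k^2$ in (4) is optimal. Indeed, if $\zeta$ is not a root of unity and $k$ is fixed, then (3) gives $\mu_{R_{\zeta,\varepsilon}}(\zeta^k)=1-e^{-k^2\varepsilon}$ for all small $\varepsilon$.

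## 4. Low rank approximation outside the unit disc

We begin with the surrogate used in [1]. The idea of joining two contractions by an analytic disc of contractions comes from the theory of Harnack and Shmul'yan equivalence, see [11].

**Theorem 2.** *Let $A$ be a compact contraction, let $A_\ell$ be its $\ell$-truncated SVD, and suppose that $\sigma:=\sigma_{\ell+1}(A)<1$. Then*
$$\frac{1-\sigma}{1+\sigma}\,\mu_A(z)\le\mu_{A_\ell}(z)\le\frac{1+\sigma}{1-\sigma}\,\mu_A(z)\qquad\text{for all }|z|\ge1.\tag{6}$$
*In particular, the same inequalities hold between $\delta(A)$ and $\delta(A_\ell)$.*

*Proof:* We may assume $\sigma>0$ and, by continuity, $|z|>1$. Put
$$A(w):=A_\ell+\frac w\sigma(A-A_\ell),\qquad F(w):=(I-A(w)/z)^{-1}.$$
For $|w|\le1$, all singular values of $A(w)$ are at most one. So $F$ is holomorphic near the closed unit disc, and $\operatorname{Re}F:=(F+F^*)/2$ is positive semidefinite on that disc. With $d\omega$ denoting normalized arc length, the Schwarz formula reads
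$$F(w)-F(0)=\int_{\mathbb T}\frac{2w}{\omega-w}\operatorname{Re}F(\omega)\,d\omega,\qquad\int_{\mathbb T}\operatorname{Re}F(\omega)\,d\omega=\operatorname{Re}F(0).$$
For unit vectors $x,y$, the Cauchy–Schwarz inequality now gives
$$|\langle(F(\sigma)-F(0))x,y\rangle|\le\frac{2\sigma}{1-\sigma}\langle\operatorname{Re}F(0)x,x\rangle^{1/2}\langle\operatorname{Re}F(0)y,y\rangle^{1/2}\le\frac{2\sigma}{1-\sigma}\|F(0)\|.$$
Hence $\|F(\sigma)\|\le\frac{1+\sigma}{1-\sigma}\|F(0)\|$. The same argument applied to $w\mapsto F\big(\frac{\sigma-w}{1-\sigma w}\big)$ exchanges $0$ and $\sigma$. Since $\|F(0)\|=|z|/\mu_{A_\ell}(z)$ and $\|F(\sigma)\|=|z|/\mu_A(z)$, we obtain (6). $\Box$

Thus keeping the singular values above $1/2$ determines the distance to instability within a factor 3, however small that distance is. The next example shows that neither constant in (6) can be improved, even for deflated transfer operators.

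**Example 1.** Let $n\ge3$ be odd and $-1<w<1$. Consider Taylor's persistent random walk [12] on $\mathbb Z_n\times\{\pm1\}$, with the uniform law. From $(x,v)$ it moves to $(x+v,v)$ with probability $(1+w)/2$, and to $(x+v,-v)$ otherwise. On the functions $e^{i\alpha x}(a+bv)$, with $\alpha=2\pi j/n$, its transfer operator acts on the orthonormal coordinates $(a,b)$ by
$$A_\alpha(w)=\begin{bmatrix}\cos\alpha&i\sin\alpha\\ i\sin\alpha&\cos\alpha\end{bmatrix}\begin{bmatrix}1&0\\0&w\end{bmatrix}.$$
In the deflated operator $T_w$, the block $j=0$ becomes $\operatorname{diag}(0,w)$. So the $(n-1)$-truncated SVD of $T_w$ is $T_0$, and $\sigma_n(T_w)=|w|$.

The eigenvalues of $A_\alpha(w)$ solve $\lambda^2-(1+w)\lambda\cos\alpha+w=0$. They lie in the open unit disc unless $\alpha\in\pi\mathbb Z$, so the chain is geometrically ergodic. As $\alpha\to0$, the eigenvector matrix can be chosen to tend to $I$, one eigenvalue tends to $w$, and the other is
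$$\lambda_+=1-\frac{1+w}{1-w}\cdot\frac{\alpha^2}2+O(\alpha^4).$$
Hence $\delta(A_\alpha(w))\sim\frac{1+w}{1-w}\cdot\frac{\alpha^2}2$.

The function $\alpha\mapsto\delta(A_\alpha(w))$ is continuous, $\pi$-periodic, and positive off $\pi\mathbb Z$. Modulo $\pi$, the nonzero frequencies are $\pi j/n$ with $1\le j<n$. Minimizing over the blocks gives, as $n\to\infty$,
$$\delta(T_w)\sim\frac{1+w}{1-w}\cdot\frac{\pi^2}{2n^2},\qquad\frac{\delta(T_w)}{\delta(T_0)}\longrightarrow\frac{1+w}{1-w}.$$
The choices $w=\pm\sigma$ give the two constants in (6).

Contractivity cannot be relaxed either. For $w\neq0$ and small $\alpha\ne0$, the matrix $A_\alpha(w)/\lambda_+$ has norm $1+O(\alpha^2)$ and eigenvalue 1, while its rank one truncation does not have this eigenvalue.

We now turn to arbitrary surrogates. For $L\ge1$, let the *packing number* $\nu_L(A)$ be the supremum of all $n$ for which there are $\zeta_1,\dots,\zeta_n\in\mathbb T$ with
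$$|\zeta_i-\zeta_j|>L\big(\mu_A(\zeta_i)+\mu_A(\zeta_j)\big)\qquad\text{for all }i\ne j.\tag{7}$$
The next lemma charges each such point either to an eigenvalue or to a unit of Riesz mass of the logarithm of the resolvent norm. We refer to [13] for the potential theory and to [14] for its use on resolvents.

**Lemma 1.** *If $B$ has rank $r$ and $\kappa(B)\le K$, then $\nu_L(B)\le2r+1$ for $L=(144K)^2$.*

*Proof:* Let $\chi$ be the characteristic polynomial of the restriction of $B$ to its range, and put $p(w):=w\chi(w)$. Then $p$ has degree $r+1$ and $p(B)=0$. Therefore $P(w):=p(w)(wI-B)^{-1}$ is an operator polynomial of degree $r$ with leading coefficient $I$. The function $\log\|P(w)\|$ is subharmonic on $\mathbb C$ and equals $r\log|w|+o(1)$ at infinity. By Jensen's formula, its Riesz measure $\mathfrak m:=\frac1{2\pi}\Delta\log\|P\|$ has total mass $r$.

Let $\zeta_1,\dots,\zeta_n$ satisfy (7) for $B$. Choose $h_j>\mu_B(\zeta_j)$ so that the closed discs with centers $\zeta_j$ and radii $Lh_j$ are pairwise disjoint. At most $r+1$ of them contain a zero of $p$. It suffices to show that every other disc has $\mathfrak m$-mass at least one.

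Let $D$ be such a disc, with center $\zeta$ and radius $\rho=Lh$. Near $D$, the function
$$u:=-\log\mu_B=\log\|P\|-\log|p|$$
is continuous and subharmonic, with Riesz measure $\mathfrak m$. The Poisson–Jensen formula gives
$$u(w)=H(w)-\int_DG(w,\lambda)\,d\mathfrak m(\lambda)\tag{8}$$
in the interior of $D$. Here $H$ is the harmonic extension of $u|_{\partial D}$, and the Green function satisfies $0\le G(w,\lambda)\le\log(2\rho/|w-\lambda|)$.

By the Lipschitz property, $\mu_B\le h+\rho\le2\rho$ on $D$. So $H+\log(2\rho)$ is a nonnegative harmonic function. Its value at $\zeta$ is at least
$$u(\zeta)+\log(2\rho)\ge\log(\rho/h)=2\log(144K).$$
By Harnack's inequality, its value at $w_0:=(1+\rho/3)\zeta$ is at least half of this. Hence $H(w_0)\ge\log(72K/\rho)$.

Now average (8) over the circle $|w-w_0|=\rho/6$, which lies inside $D$. On this circle $|w|-1\ge\rho/6$, so the Kreiss bound gives $u\le\log(6K/\rho)$. The mean of $H$ is $H(w_0)$. The mean of $\log|w-\lambda|$ is at least $\log(\rho/6)$ for every $\lambda$, so the mean of $G(\cdot,\lambda)$ is at most $\log12$. We obtain
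$$\log(6K/\rho)\ge\log(72K/\rho)-\mathfrak m(D)\log12,$$
that is, $\mathfrak m(D)\ge1$. $\Box$

**Theorem 3.** *Let $A$ be a contraction.*

*(a) If $B$ has rank $r$ and satisfies (2), then $2r+1\ge\nu_L(A)$ for $L=144^2K^3$.*

*(b) If $L\ge1$ and $\nu_L(A)<\infty$, then $A$ has a $5L$-surrogate that is a diagonal contraction of rank at most $\nu_L(A)$.*

*Proof:* (a) Since $\mu_B\le K\mu_A$ on $\mathbb T$, we have $\nu_L(A)\le\nu_{L/K}(B)$. Now apply Lemma 1.

(b) Put $n:=\nu_L(A)$, fix $t>0$, and let $\psi:=\mu_A+t$. We make a Vitali-type selection. Having chosen $\zeta_1,\dots,\zeta_{j-1}$, let $\zeta_j$ minimize $\psi$ on the compact set
$$\{\zeta\in\mathbb T:\ |\zeta-\zeta_i|\ge3L\psi(\zeta)\text{ for all }i<j\},$$
and stop if this set is empty. The values $\psi(\zeta_j)$ are positive and nondecreasing, so the chosen points satisfy (7). At most $n$ points are therefore chosen.

Each $\zeta\in\mathbb T$ is first excluded by some $\zeta_i$, and then $\psi(\zeta_i)\le\psi(\zeta)$ and $|\zeta-\zeta_i|<3L\psi(\zeta)$. Repeat points if necessary, and let $t\to0$ along a sequence for which the selections converge in $\mathbb T^n$. The limit points satisfy
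$$\min_{i\le n}\big(|\zeta-\zeta_i|+\mu_A(\zeta_i)\big)\le(3L+1)\mu_A(\zeta)\qquad\text{for all }\zeta\in\mathbb T.$$

Put $\lambda_i:=(1-\mu_A(\zeta_i)/2)\zeta_i$ and $B:=\operatorname{diag}(0,\lambda_1,\dots,\lambda_n)$. For $z=\rho\zeta$ with $\rho\ge1$, the last display and (1) give
$$\mu_B(z)\le\rho-1+(3L+1)\mu_A(\zeta)\le5L\mu_A(z).$$
Conversely, $|z-\lambda_i|\ge1-|\lambda_i|=\mu_A(\zeta_i)/2=|\zeta_i-\lambda_i|$, so
$$\mu_A(z)\le\mu_A(\zeta_i)+|\zeta_i-\lambda_i|+|z-\lambda_i|\le4|z-\lambda_i|.$$
Also $\mu_A(z)\le2|z|$. Hence $\mu_A(z)\le4\mu_B(z)$. $\Box$

In particular, every $K$-surrogate of rank $r$ can be replaced by a diagonal $O(K^3)$-surrogate of rank at most $2r+1$.

## 5. Oscillatory stochastic dynamics

A point $\zeta\in\Lambda_\varepsilon(E)\cap\mathbb T$ represents an observable that rotates by $\arg\zeta$ per step and stays coherent for about $1/\varepsilon$ steps. In this section we determine the rank that one such oscillation forces. For $\zeta\in\mathbb T$ and $0<\varepsilon\le1$, let
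$$N(\zeta,\varepsilon):=\min_{q=1,2,\dots}\Big(q+\sqrt{|\zeta^q-1|/\varepsilon}\Big).$$

**Theorem 4.** *Let $\zeta\in\mathbb T$ and $0<\varepsilon\le1$.*

*(a) Let $E$ be any transfer operator with $\zeta\in\Lambda_\varepsilon(E)$. If $B$ has rank $r$ and satisfies (2) with $A=E$, in particular if $B$ is a $K$-surrogate of $E$, then*
$$r+1\ge\frac{N(\zeta,\varepsilon)}{864\,K^{3/2}}.\tag{9}$$

*(b) The geometrically ergodic transfer operator $R_{\zeta,\varepsilon}$ has $\zeta$ in its $\varepsilon$-pseudospectrum, and it has a 3-surrogate of rank at most $11N(\zeta,\varepsilon)$.*

*Proof:* Write $N:=N(\zeta,\varepsilon)$.

(a) Put $L:=144^2K^3$ and $M:=\lfloor N/(3\sqrt L)\rfloor$. By Theorem 1, $\mu_E(\zeta^j)\le4M^2\varepsilon$ for $1\le j\le M$. For $1\le q<M$, the definition of $N$ gives
$$|\zeta^q-1|\ge\varepsilon(N-q)^2>\varepsilon(3\sqrt L-1)^2M^2\ge8LM^2\varepsilon.$$
So $\zeta,\zeta^2,\dots,\zeta^M$ satisfy (7), and Theorem 3(a) yields $2r+1\ge M$. Hence $2r+2\ge N/(432K^{3/2})$, which is (9).

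(b) Let $q$ attain the minimum defining $N$, and put $J:=\lfloor N\rfloor$. Then $q\le J$ and $|\zeta^q-1|\le J^2\varepsilon$. We keep all low harmonics and thin out the higher ones, setting
$$S:=\{0,\dots,J\}\cup\bigcup_{i\ge0}\big\{t4^iq+s:\ 1\le t\le2^{1-i}J/q,\ \ 0\le s<q\big\},$$
where $i,t,s$ are integers. Then $|S|\le J+1+\sum_{i\ge0}2^{1-i}J=5J+1$. Let $B$ be the diagonal matrix whose entries are $0$ and the eigenvalues $\lambda_j$ of (3) with $|j|\in S$. Its rank is at most $10J+1\le11N$. Its spectrum is contained in that of $R:=R_{\zeta,\varepsilon}$, so $\mu_B\ge\mu_R$.

For the opposite bound, let $j>J$, and choose $i\ge0$ with $2^iJ<j\le2^{i+1}J$. Write
$$j=t4^iq+aq+s,\qquad0\le a<4^i,\quad0\le s<q.$$
Then $0\le t\le2^{1-i}J/q$, so $j':=j-aq$ belongs to $S$. (If $t=0$, then $j'=s<J$.) With $x:=j^2\varepsilon$, we have
$$|\zeta^j-\zeta^{j'}|\le a|\zeta^q-1|\le4^iJ^2\varepsilon\le x.$$
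Since $0\le j'\le j$, it follows that for every $|z|\ge1$,
$$|\lambda_j-\lambda_{j'}|\le xe^{-x}+(1-e^{-x})\le2(1-|\lambda_j|)\le2|z-\lambda_j|.$$
Thus $|z-\lambda_{j'}|\le3|z-\lambda_j|$. Negative indices follow by conjugation, and so $\mu_B(z)\le3\mu_R(z)$. $\Box$

For $\varepsilon<1$, part (a) also holds for the deflated operator $T$, with $r+2$ in place of $r+1$. Indeed, $\zeta\in\Lambda_\varepsilon(T)$ then implies $\zeta\in\Lambda_\varepsilon(E)$, and if $B$ satisfies (2) for $T$, then $1\oplus B$ satisfies it for $E$.

At a $q$-th root of unity, $N(\zeta,\varepsilon)\le q$ for all $\varepsilon$. Typical frequencies instead follow a cube-root law.

**Proposition 1.** *Let $0<\varepsilon\le1$. Then $N(\zeta,\varepsilon)\le4\varepsilon^{-1/3}$ for all $\zeta\in\mathbb T$. For every $t>0$, we have $N(\zeta,\varepsilon)>t\varepsilon^{-1/3}$ outside a set of normalized arc length at most $t^3/2$. Finally, $N(\zeta,\varepsilon)\ge(c/\varepsilon)^{1/3}$ whenever $c>0$ and*
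$$|\zeta^q-1|\ge c/q\qquad\text{for all }q\ge1.\tag{10}$$

*Proof:* Dirichlet's theorem gives $q\le\varepsilon^{-1/3}$ with $|\zeta^q-1|\le2\pi\varepsilon^{1/3}$. Hence $N\le(1+\sqrt{2\pi})\varepsilon^{-1/3}$.

If $N\le N_0:=t\varepsilon^{-1/3}$, then $|\zeta^q-1|\le\varepsilon N_0^2$ for some $q\le N_0$. For each $q$, this condition defines a set of normalized length at most $\varepsilon N_0^2/2$. The union has length at most $\varepsilon N_0^3/2=t^3/2$.

Under (10), either $q$ or $\sqrt{c/(q\varepsilon)}$ is at least $(c/\varepsilon)^{1/3}$. $\Box$

Condition (10) holds for some $c>0$ when $\arg\zeta/2\pi$ is a quadratic irrational. We conclude this section with the consequences for additive localization sets, the kind used in [1].

**Corollary 1.** *Let $E$ be a transfer operator, $0<\varepsilon\le1$ and $\zeta\in\Lambda_\varepsilon(E)\cap\mathbb T$.*

*(a) If $E$ is compact, then $\sigma_{\ell+1}(E)>1/2$ whenever $\ell+1<N(\zeta,\varepsilon)/4500$.*

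*(b) Assume (10). If $B$ has rank $r$, $\kappa(B)\le K$, and $\mu_B\le\mu_E+\tau$ on $\mathbb T$ for some $\tau>0$, then, with $L=(144K)^2$,*
$$2r+2\ge\min\Big\{\Big(\frac c{16L\varepsilon}\Big)^{1/3},\ \frac c{4L\tau}\Big\}.$$

*Proof:* (a) If $\sigma_{\ell+1}(E)\le1/2$, the truncated SVD is a 3-surrogate by Theorem 2. Apply (9), noting that $864\cdot3^{3/2}<4500$.

(b) Let $M$ be the integer part of the minimum. We may assume $M\ge1$. By Theorem 1, $\mu_B(\zeta^j)\le4M^2\varepsilon+\tau$ for $1\le j\le M$. The mutual distances of these points exceed $c/M\ge2L(4M^2\varepsilon+\tau)$. Lemma 1 gives $M\le2r+1$. $\Box$

By (a) and the Eckart–Young theorem, every localization of $\Lambda_\varepsilon(E)$ whose tolerance is the norm error of a low-rank approximation has tolerance above $1/2$ until the rank reaches order $N(\zeta,\varepsilon)$. This applies to both the truncated and the randomized constructions of [1].

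## 6. Concluding remarks

For transfer operators, the localization of [1] can be strengthened on and outside the unit circle: its additive error becomes the relative factor $(1+\sigma_{\ell+1})/(1-\sigma_{\ell+1})$, and no smaller factor is valid in general. Changing the surrogate can lower the rank only as far as the packing number of Theorem 3 permits. Since the Markov property generates harmonics, a single $\varepsilon$-pseudoeigenvalue at a typical frequency already forces rank of order $\varepsilon^{-1/3}$ for constant-factor accuracy.

Several questions remain. We do not know the best constant in (4), which lies between 1 and 4, or the optimal dependence on $K$ in (9). The diagonal surrogate of Theorem 3 is built from the values of $\mu_A$, so it does not by itself give a fast algorithm. Finally, our results do not address pseudospectra inside the unit disc, and the proofs of Theorems 1 and 4 do not extend to the kernel norms also considered in [1], in which a transfer operator need not be a contraction.
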